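\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage{natbib}

\newcommand{\bbc}{\mathbb C}
\newcommand{\bbd}{\mathbb D}
\newcommand{\bbm}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\Lp}{\mathcal L_p}
\newcommand{\sP}{\mathsf P}
\newcommand{\esd}{\mathrm{ESD}}
\newcommand{\eesd}{\mathrm{EESD}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{Rank}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A non-Hermitian rank inequality]{A rank inequality for non-Hermitian polynomials in randomly rotated normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is shown that changing $r$ eigenvalues of each of several $N\times N$ normal matrices, before they are rotated by independent Haar unitaries, changes the smooth linear eigenvalue statistics of any polynomial in them by $O\bigl(\frac rN\log\frac{eN}r\bigr)$ in mean. The polynomial need not be self-adjoint, the constant depends only on its degree and the number of matrices, and the order is optimal. As a consequence, the complex eigenvalues of a polynomial in independent unitarily invariant normal matrices have a limiting distribution as soon as the eigenvalues of each matrix have a non-random one, with no assumption on norms or moments. The limit extends the Brown measure continuously to polynomials in free normal variables with arbitrary laws.
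\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The work of \cite{voiculescu:1991} suggests that the limiting spectrum of a polynomial in independent, randomly rotated matrices is determined by the limiting spectra of those matrices. \cite{cch:2018} ask how little has to be assumed for this. They consider a complex Wishart matrix and an independent Hermitian matrix whose spectral distribution merely converges weakly. They treat polynomials with real eigenvalues when the limit has compact support, and the sum and the product in general. Their method is to discard the large eigenvalues and to apply the rank inequality, by which a Hermitian perturbation of rank $r$ changes the spectral distribution function of an $N\times N$ Hermitian matrix by at most $r/N$; see Theorem A.43 of \cite{bai:silverstein:2010}. No norm appears in that inequality, which is why no moment is needed. However, it applies only if the polynomial is Hermitian or can be replaced by a Hermitian matrix. Deleting one entry of a cyclic permutation matrix moves every eigenvalue from the unit circle to the origin.

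For a general polynomial, the expected limit is the spectral measure of \cite{brown:1986}; see \cite{bss:2018}. Convergence to it was proved for quadratic polynomials in Ginibre matrices by \cite{cgh:2022}, and in every degree by \cite{han:2026a}. It was then proved for GUE matrices by \cite{ckmyz:2026}, and for Wigner matrices with bounded densities and $2+\varepsilon$ moments by \cite{han:2026b}. For matrices with a prescribed spectrum, there is the single ring theorem of \cite{gkz:2011}, whose hypotheses were weakened by \cite{rv:2014} and \cite{ho:zhong:2022}. Stability of the circular law under low rank perturbations of controlled Hilbert--Schmidt norm is due to \cite{tao:vu:2010}. All these results assume bounds on norms or moments, and proceed by finding the limit of a normalized logarithmic determinant. Under weak convergence alone, that limit need not exist. Even the candidate for the limiting spectrum is missing, since the extension of the Brown measure by \cite{haagerup:schultz:2007} requires a logarithmic moment.

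This paper proves a rank inequality that makes truncation available for all polynomials. Theorem \ref{t.rank} concerns normal matrices rotated by independent Haar unitaries, and low rank perturbations which commute with them, as truncations do. Like the Hermitian inequality, it involves neither the norms of the matrices nor the coefficients of the polynomial. It uses smooth test functions and loses a factor $\log(eN/r)$, and Theorem \ref{t.sharp} shows that this factor is necessary. Theorem \ref{t.limit} deduces that for independent normal matrices, all but one of which are unitarily invariant, weak convergence of the individual spectra to non-random limits gives convergence for every polynomial. Theorem \ref{t.brown} identifies the limit as the continuous extension of the Brown measure. This does for polynomials in free normal variables what \cite{bercovici:voiculescu:1993} did for the free convolutions.

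The uniformity in Theorem \ref{t.rank} comes from invariant theory. The determinants that occur are semi-invariants of the kind studied by \cite{derksen:weyman:2000}. Controlling the inverse of a linear pencil through its coefficient algebra and the variation of its determinant is an idea found, for fixed coefficients, in \cite{han:2026a,han:2026b}. The identification with the Brown measure uses a low rank version of the regularization of \cite{sniady:2002}, and a one-sided comparison of potentials similar to that in \cite{ckmyz:2026}.

\section{The results}\label{sec:results}
If $\lambda_1,\ldots,\lambda_N$ are the eigenvalues of an $N\times N$ random matrix $Z$, with algebraic multiplicity, put
\[
\esd(Z)=\frac1N\sum_{j=1}^N\delta_{\lambda_j}\,,\qquad\eesd(Z)=\E\,\esd(Z)\,.
\]
These are probability measures on $\bbc$. Throughout, $p$ is a polynomial with complex coefficients in $k$ non-commuting variables and their adjoints, and $U=(U_1,\ldots,U_k)$ consists of independent $N\times N$ Haar unitary matrices. Lebesgue measure on $\bbc$ is written $dz$, and $\bbd$ is the closed unit disc.

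Let $\T$ be the set of $C^2$ functions $\varphi:\bbc\to\mathbb R$ such that, for some $R>0$, $\varphi$ vanishes outside a disc of radius $R$ and $|\Delta\varphi|\le R^{-2}$. Define
\[
d(\nu,\nu')=\sup_{\varphi\in\T}\Bigl|\int\varphi\,d\nu-\int\varphi\,d\nu'\Bigr|\,.
\]
Like the sup distance between distribution functions, $d$ is invariant under translations and dilations. Finally, let $H(t)=t\log(e/t)$ for $0<t\le1$, and $H(0)=0$.

The first result is the rank inequality.

\begin{theorem}\label{t.rank}
Let $1\le r\le N$. For $1\le i\le k$, let $A_i$ and $A_i'$ be deterministic $N\times N$ matrices such that $A_i$ is normal, $A_i'$ commutes with $A_i$, and $\rank(A_i-A_i')\le r$. Put
\[
P=p(U_1A_1U_1^*,\ldots,U_kA_kU_k^*)\,,\qquad P'=p(U_1A_1'U_1^*,\ldots,U_kA_k'U_k^*)\,.
\]
Then, for every $\varphi\in\T$,
\begin{equation}\label{eq.rank}
\E\,\Bigl|\int\varphi\,d\,\esd(P)-\int\varphi\,d\,\esd(P')\Bigr|\le C\,\frac rN\log\frac{eN}r\,,
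\end{equation}
where $C$ depends only on $k$ and the degree of $p$. In particular,
\[
d\bigl(\eesd(P),\eesd(P')\bigr)\le CH(r/N)\,.
\]
\end{theorem}

\begin{remark}
The hypotheses hold if $r$ eigenvalues of $A_i$ are replaced by arbitrary complex numbers. They also hold if $A_i=0$ and $A_i'$ is any matrix of rank at most $r$, so that independently rotated low rank perturbations of any norm are covered.
\end{remark}

\begin{remark}
Let $S$ be the cyclic permutation matrix and $J=\mathrm{diag}(0,1,\ldots,1)$. Then $SJ$ is nilpotent. Taking $p=x_1x_2$ shows that the rotations cannot be omitted. Taking $p=x_1$, $A_1=S$ and $A_1'=SJ$ shows that the commutation cannot simply be omitted either. Whether it can be replaced by normality of $A_i'$ is not decided here.
\end{remark}

The order in \eqref{eq.rank} cannot be improved.

\begin{theorem}\label{t.sharp}
Let $p=x_1x_2$. There is an absolute constant $c>0$ such that, whenever $1\le r\le cN$, there are normal matrices $A_1,A_2,A_1',A_2'$ satisfying the hypotheses of Theorem \ref{t.rank} for which
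\[
d\bigl(\eesd(P),\eesd(P')\bigr)\ge cH(r/N)\,.
\]
\end{theorem}

The next result is asymptotic free independence in the sense of complex eigenvalues. A random matrix is called unitarily invariant if conjugation by any fixed unitary matrix preserves its law.

\begin{theorem}\label{t.limit}
For every $k$-tuple $\mu=(\mu_1,\ldots,\mu_k)$ of probability measures on $\bbc$, there is a probability measure $\Lp(\mu)$ on $\bbc$ with the following property. For each $N$, let $Y_{1,N},\ldots,Y_{k,N}$ be independent $N\times N$ random normal matrices, all but at most one of which are unitarily invariant. If
\begin{equation}\label{eq.assume}
\esd(Y_{i,N})\to\mu_i\,,\qquad1\le i\le k\,,
\end{equation}
weakly in probability, then
\[
\esd\bigl(p(Y_{1,N},\ldots,Y_{k,N})\bigr)\to\Lp(\mu)
\]
weakly in probability.
\end{theorem}

Taking $p=x_i$ shows that \eqref{eq.assume} is also necessary for convergence to hold for all $p$.

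To describe the limit, let $a=(a_1,\ldots,a_k)$ be freely independent normal operators with laws $\mu_1,\ldots,\mu_k$, affiliated with a von Neumann algebra with a faithful normal tracial state $\tau$. Suppose that
\begin{equation}\label{eq.log}
\int\log^+|x|\,\mu_i(dx)<\infty\,,\qquad1\le i\le k\,.
\end{equation}
By Section 2 of \cite{haagerup:schultz:2007}, the function $u(z)=\tau(\log|p(a)-z|)$ is then subharmonic and locally integrable, and $\Delta u/2\pi$ is a probability measure. It is called the Brown measure of $p(a)$.

\begin{theorem}\label{t.brown}
The map $\Lp$ has the following properties.
\begin{enumerate}[(a)]
\item If \eqref{eq.log} holds, then $\Lp(\mu)$ is the Brown measure of $p(a)$.
\item It is continuous for weak convergence. Hence it is the only continuous extension of the Brown measure from compactly supported laws to all laws.
\item If $0\le\delta\le1$ and $|\mu_i(B)-\mu_i'(B)|\le\delta$ for all $i$ and all Borel sets $B$, then $d(\Lp(\mu),\Lp(\mu'))\le CH(\delta)$, with $C$ as in Theorem \ref{t.rank}.
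\end{enumerate}
\end{theorem}

\begin{remark}
Let $W_N$ be a normalized complex Gaussian Wishart matrix whose aspect ratio has a limit in $(0,\infty)$. Let $Y_N$ be an independent Hermitian matrix whose $\esd$ converges weakly in probability to a non-random probability measure. By Theorem \ref{t.limit}, $\esd(p(W_N,Y_N))$ converges for every $p$. Thus both compact support and reality of the eigenvalues can be removed from Theorem 2.2 of \cite{cch:2018}. When both hold, the limit is the measure stated there, because the Brown measure of a bounded operator $x$ has moments $\tau(x^n)$.
\end{remark}

\begin{remark}
Let $\Sigma_N\ge0$ and $A_N$ be deterministic, with $A_N$ normal. The two factors in $U_1\Sigma_NU_2=(U_1U_2)(U_2^*\Sigma_NU_2)$ are independent, normal and unitarily invariant. Hence $\esd(U_1\Sigma_NU_2+A_N)$ converges weakly in probability whenever $\esd(\Sigma_N)$ and $\esd(A_N)$ converge weakly. For bounded norms and Hermitian or unitary $A_N$, this is Theorem 1.2 of \cite{ho:zhong:2022}.
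\end{remark}

\section{Some facts}\label{sec:facts}
This section collects the known results that will be used. The algebra of $N\times N$ complex matrices is denoted by $\bbm_N$, and $\|\cdot\|$ is the operator norm. In an expression involving $\bbm_m\otimes\bbm_N$, a matrix or vector $X$ on the second factor stands for $I_m\otimes X$. For example, $w^*Gv\in\bbm_m$ if $G\in\bbm_m\otimes\bbm_N$ and $v,w\in\bbc^N$.

The first fact follows from the maximum principle, and from H\"older's inequality applied to the linear factors.

\begin{fact}\label{f.poly}
Let $\phi\ne0$ be a polynomial in one variable of degree at most $n$, where $n\ge1$. Then $|\phi(\zeta)|\le|\zeta|^n\max_\bbd|\phi|$ for $|\zeta|\ge1$. Moreover, the integrals
\[
\int_0^{2\pi}\Bigl|\frac{\phi(1)}{\phi(e^{i\theta})}\Bigr|^{1/(2n)}d\theta\qquad\text{and}\qquad\int_\bbd\Bigl(\frac{\max_\bbd|\phi|}{|\phi(z)|}\Bigr)^{1/n}dz
\]
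are bounded by an absolute constant.
\end{fact}

The next one is obtained by maximizing a determinant.

\begin{fact}\label{f.basis}
A compact subset of a finite dimensional complex vector space contains a basis of its span in which all its elements have coordinates of modulus at most $1$. Such a basis will be called dominant.
\end{fact}

The identity $\det(I+AB)=\det(I+BA)$ gives the following.

\begin{fact}\label{f.cycle}
For $1\le t\le l$, let $G_t\in\bbm_m\otimes\bbm_N$ and $v_t,w_t\in\bbc^N$, with $w_t^*G_tv_{t'}=0$ for $t\ne t'$. Put $\xi_t=w_t^*G_tv_t$ and $v_0=v_l$. Then
\[
\det\Bigl(I+\zeta\sum_{t=1}^lv_{t-1}w_t^*G_t\Bigr)=\det\bigl(I_m-(-\zeta)^l\xi_1\cdots\xi_l\bigr)\,.
\]
In particular, this has modulus at least $|\Tr(\xi_1\cdots\xi_l)|$ for some $\zeta$ with $|\zeta|=1$.
\end{fact}

The next fact is the usual linearization; see, for example, Lemma 2.1 of \cite{han:2026b}.

\begin{fact}\label{f.lin}
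There are $n$, depending only on $k$ and the degree of $p$, and matrices $B_i,B_i'\in\bbm_n$, $0\le i\le k$, such that for all $N$, $Y\in\bbm_N^k$ and $z\in\bbc$,
\[
\det(p(Y)-z)=\det\Bigl((B_0-zB_0')\otimes I+\sum_{i=1}^k(B_i\otimes Y_i+B_i'\otimes Y_i^*)\Bigr)\,.
\]
\end{fact}

Three results come from invariant theory. The first is a case of skew duality; see Section 4.1 of \cite{howe:1995}.

\begin{fact}\label{f.howe}
The $SU(m)$-fixed vectors in $\bigwedge^{mN}(\bbc^m\otimes\bbc^{kN})$ form an irreducible representation of $U(kN)$.
\end{fact}

The second combines Hilbert's finiteness theorem with the subalgebra membership test; see Chapter 7, \S3 of \cite{clo:2015} for the latter.

\begin{fact}\label{f.hilbert}
The invariant polynomials on a finite dimensional representation of $SU(m)$ are generated by finitely many non-constant homogeneous ones, $\theta_1(x),\ldots,\theta_q(x)$. Take a Gr\"obner basis of the ideal generated by the $y_j-\theta_j(x)$, for a lexicographic order in which the $x$'s exceed the $y$'s. Then the remainder $\tilde h$ of an invariant $h(x)$ on division by this basis involves only $y$, and $h=\tilde h(\theta_1,\ldots,\theta_q)$.
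\end{fact}

The third follows from Theorem 3.4 of \cite{procesi:1976}, by which $\Tr(x_0x_1\cdots x_L)$ is a multilinear combination of products of traces of words of length less than $L=2^m$. The empty word is the identity.

\begin{fact}\label{f.procesi}
Let $L=2^m$. Let $\Gamma\subset\bbm_m$ be a bounded set such that every non-empty word in $\Gamma$ of length at most $L$ has trace of modulus at most $1$. Then every word of length $L$ is a linear combination of shorter words, with the sum of the moduli of the coefficients at most $C(m)$. Consequently, the words $w$ of length less than $L$ span an algebra, and left multiplication by any element of $\Gamma$ has norm at most $C(m)$ for the norm $x\mapsto\sup_w\|wx\|$ on $\bbm_m$.
\end{fact}

For the following, see Sections 2.2 and 2.6 of \cite{bcr:1998}.

\begin{fact}\label{f.tarski}
A set defined by a first order formula in polynomial inequalities over $\mathbb R$ is semialgebraic. A real function on $[2,\infty)$ with semialgebraic graph grows at most polynomially at infinity.
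\end{fact}

For matrices of bounded norm, the last fact is Voiculescu's theorem; see Section 5.4 of \cite{agz:2010}. The general case follows by truncation and the Hermitian rank inequality, applied to the matrices as in \cite{cch:2018}, and to the operators with the trace of the range projection as the rank.

\begin{fact}\label{f.free}
Let $A_{i,N}$ be deterministic normal matrices with $\esd(A_{i,N})\to\mu_i$ weakly, and put $P_N=p(U_1A_{1,N}U_1^*,\ldots,U_kA_{k,N}U_k^*)$. For each $z\in\bbc$, $\esd(|P_N-z|)$ converges weakly in probability to the law of $|p(a)-z|$.
\end{fact}

\section{Proofs}\label{sec:proofs}
Theorem \ref{t.rank} will follow from a statement about linear pencils, Lemma \ref{l.main}, which needs four preliminary lemmas. Fix $m,k\ge1$, and put $L=2^m$. Unless stated otherwise, $C$ denotes a constant that depends only on $m$ and $k$, and may change from line to line. The norm and the rank of a tuple of matrices mean the maximum over its components.

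Say that a polynomial $f$ on $\bbm_N^k$ has \emph{level $m$} if, for all $X,E\in\bbm_N^k$, the degree of $\zeta\mapsto f(X+\zeta E)$ is at most $m\sum_i\rank E_i$. For an integer $s\ge1$, put
\[
f_s^*(X)=\max\{|f(X+E)|:\|E\|\le1,\ \rank E\le s\}\,.
\]
By Fact \ref{f.poly},
\begin{equation}\label{eq.extra}
|f(X+E)|\le\max(1,\|E\|)^{mks}f_s^*(X)\qquad\text{if }\rank E\le s\,.
\end{equation}
The maximum of $|f|$ over $\|X\|\le1$ is attained at a tuple of unitaries, by the maximum principle in the singular values.

The first lemma contains all the probability that Theorem \ref{t.rank} needs. It says that a low rank perturbation gains little, even if it is chosen after seeing $U$.

\begin{lemma}\label{l.max}
If $f\ne0$ has level $m$, then $f(U)\ne0$ almost surely, and
\[
\E\log\frac{f_s^*(U)}{|f(U)|}\le Cs\log(2+N/s)\,.
\]
\end{lemma}

\begin{proof}
Put $c=1/(2m)$. We first show that
\begin{equation}\label{eq.neg}
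\E\Bigl(\frac{\max_{\|X\|\le1}|f(X)|}{|f(U)|}\Bigr)^c\le C^N\,.
\end{equation}
By invariance of Haar measure, assume that the maximum is attained at $(I,\ldots,I)$. Write $U_i=V_i\,\mathrm{diag}(\zeta_{i1},\ldots,\zeta_{iN})V_i^*$. By Weyl's integration formula and Hadamard's inequality, the $\zeta_{ij}$ can be taken independent of the $V_i$, with density at most $(N^N/N!)^k\le e^{kN}$ relative to the uniform law on the torus. Given the $V_i$, $f(U)$ has degree at most $m$ in each $\zeta_{ij}$. Integrating these $kN$ variables one at a time with Fact \ref{f.poly} gives \eqref{eq.neg}.

Now let $\|E\|\le1$ and $\rank E\le s$. For $t\in\bbc^N$, put $D_t=\mathrm{diag}(t)$ and
\[
\phi(t)=f\bigl((U_i+U_iD_tU_i^*E_iD_t)_{i\le k}\bigr)\,.
\]
The homogeneous Taylor components of $f$ at $U$ of degree above $mks$ vanish on tuples of rank at most $s$. Hence $\phi$ has total degree at most $n=2mks$, and each of its monomials involves at most $n$ variables. By inclusion and exclusion over subsets of $\{1,\ldots,N\}$,
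\[
f(U+E)=\phi(1,\ldots,1)=\sum_{|S'|\le n}\,\sum_{S\subset S'}(-1)^{|S'\setminus S|}\phi(\mathbf 1_S)\,.
\]
There are at most $(2+N/s)^{Cs}$ terms.

Let $h_S(U)$ be the maximum of $|f((U_i(W_i\oplus I))_{i\le k})|$ over unitaries $W_i$ acting on the coordinates in $S$. The number $\phi(\mathbf 1_S)$ is a value of the same polynomial in $W$, at a tuple of norm at most $2$. So $|\phi(\mathbf 1_S)|\le2^{mkn}h_S(U)$, a bound that does not involve $E$. Multiplying the $U_i$ on the right by independent Haar unitaries on the coordinates in $S$ changes neither $h_S(U)$ nor the law of $U$. Therefore \eqref{eq.neg}, in dimension $|S|$, gives $\E(h_S(U)/|f(U)|)^c\le C^n$. Summing over $S$,
\[
\E\bigl(f_s^*(U)/|f(U)|\bigr)^c\le(2+N/s)^{Cs}\,,
\]
and Jensen's inequality completes the proof.
\end{proof}

A \emph{system} of size $N$ is a tuple $Q\in(\bbm_m\otimes\bbm_N)^k$. Define
\[
f_Q(X)=\det\sum_{i=1}^kX_iQ_i\,,\qquad[Q]=\max\{|f_Q(X)|:X\in\bbm_N^k,\ \|X\|\le1\}\,.
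\]
For size $0$, both equal $1$. The polynomial $f_Q$ has level $m$, and
\begin{equation}\label{eq.hom}
|f_Q(X)|\le\|X\|^{mN}[Q]\,,\qquad X\in\bbm_N^k\,.
\end{equation}
We shall also evaluate $f_Q$, by the same formula, at $X\in(\bbm_m\otimes\bbm_N)^k$. Direct sums of systems are taken in the second tensor factor.

Regard $Q$ as a map from $\bbc^m\otimes\bbc^N$ to $\bbc^m\otimes\bbc^{kN}$, and let $\omega_Q\in\bigwedge^{mN}(\bbc^m\otimes\bbc^{kN})$ be the exterior product of its columns. For $X\in\bbm_N^k$, the number $f_Q(X)$ is the image of $\omega_Q$ under the exterior power of $I_m\otimes(X_1\ \cdots\ X_k)$. In particular, it is linear in $\omega_Q$. The exterior algebra of a direct sum is the tensor product of the exterior algebras, and in this sense $\omega_{Q\oplus Q'}=\pm\omega_Q\otimes\omega_{Q'}$, with a sign depending only on the sizes.

Clearly $[Q\oplus Q']\ge[Q][Q']$. The next lemma is a converse.

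\begin{lemma}\label{l.split}
For every $b\ge1$ there are positive integers $K_b$ and $C_b$, depending only on $m,k,b$, such that the following holds. If $D$ is a system of size $r\ge0$, and $Q^1,\ldots,Q^n$ are systems of size at most $b$, then
\[
[D\oplus Q^1\oplus\cdots\oplus Q^n]\le C_b^{r+n}\max\ \Bigl[D\oplus\bigoplus_{j\in B_0}Q^j\Bigr]\prod_{l\ge1}\Bigl[\bigoplus_{j\in B_l}Q^j\Bigr]\,.
\]
The maximum is over decompositions of $\{1,\ldots,n\}$ into disjoint sets $B_0,B_1,\ldots$ with $|B_0|\le K_br$ and $|B_l|\le K_b$ for $l\ge1$.
\end{lemma}

\begin{proof}
In any unitary representation of $SU(m)$, let $\sP$ be the orthogonal projection onto the fixed vectors. For a system $Q$ of size $N$,
\begin{equation}\label{eq.inv}
C^{-N}\|\sP\omega_Q\|\le[Q]\le C^N\|\sP\omega_Q\|\,.
\end{equation}
Indeed, the functional that takes $\omega_Q$ to $f_Q(X)$ is invariant, and has norm at most $k^{mN/2}$ if $\|X\|\le1$. Next, let $(X_1\ \cdots\ X_k)$ be the first $N$ rows of a Haar unitary of order $kN$. Then the functional has norm $1$. By Fact \ref{f.howe} and Schur's lemma, $\E|f_Q(X)|^2$ equals $\|\sP\omega_Q\|^2$ divided by a dimension, which is at most $2^{mkN}$. This proves \eqref{eq.inv}.

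Let $\mathcal E$ be a finite dimensional unitary representation of $SU(m)$. For a partition $\pi$ of $\{1,\ldots,n\}$, let $\sP_\pi$ act on $\mathcal E^{\otimes n}$ by applying $\sP$ in each block. We claim that there are $K$ and $C$, depending only on $\mathcal E$, such that
\begin{equation}\label{eq.split}
\|\sP\omega\|\le C^n\max_\pi\|\sP_\pi\omega\|\,,\qquad\omega\in\mathcal E^{\otimes n}\,,
\end{equation}
where the blocks of $\pi$ have at most $K$ elements.

Since $\sP_\pi\sP=\sP_\pi$, we may assume that $\omega$ is fixed by $SU(m)$. We may also assume that it is a symmetric tensor, by the usual symmetric purification. Namely,
\[
\xi=\Bigl(\frac1{n!}\sum_{\sigma\in S_n}\sigma\omega\omega^*\sigma^{-1}\Bigr)^{1/2}
\]
is a symmetric tensor in $\mathrm{End}(\mathcal E)^{\otimes n}$, fixed by left multiplication by $SU(m)$. In the Hilbert--Schmidt norm, $\|\xi\|=\|\omega\|$, and $\|\sP_\pi\xi\|^2$ is the average of $\|\sP_\pi\sigma\omega\|^2$. So the symmetric case for $\mathrm{End}(\mathcal E)$ implies the general case for $\mathcal E$.

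For symmetric fixed $\omega$, the polynomial $h(x)=\langle x^{\otimes n},\omega\rangle$ is invariant, and the moduli of its coefficients sum to at most $C^n\|\omega\|$. In Fact \ref{f.hilbert}, give each variable a weight at least $1$, and each monomial the product of the weights of its factors. Choose the weights to increase so rapidly along the lexicographic order that, in each element of the Gr\"obner basis, the leading term has weighted $\ell^1$ norm at least that of the rest. Then no step of the division increases the weighted $\ell^1$ norm. It follows that
\[
h=\sum_{\mathbf j}c_{\mathbf j}\theta^{\mathbf j}\,,\qquad\sum_{\mathbf j}|c_{\mathbf j}|\le C^n\|\omega\|\,,
\]
where the $\theta^{\mathbf j}$ are monomials in the generators, of degree $n$ in $x$. View both sides as linear functionals on symmetric tensors, and evaluate at $\omega$. The left side gives $\|\omega\|^2$. Each $\theta^{\mathbf j}$ is the restriction of a tensor product of invariant multilinear forms, of degree at most $K=\max_j\deg\theta_j$. Its value is therefore at most $C^n\|\sP_\pi\omega\|$ in modulus, for a suitable $\pi$. This proves \eqref{eq.split}.

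Finally, take $\mathcal E=\bigwedge(\bbc^m\otimes\bbc^{kb})$, so that $\omega_D\in\mathcal E^{\otimes r}$ and $\omega_{Q^j}\in\mathcal E$. Apply \eqref{eq.split} to $\omega=\omega_D\otimes\omega_{Q^1}\otimes\cdots\otimes\omega_{Q^n}$, and merge the blocks that meet the first $r$ factors. Merging does not decrease $\|\sP_\pi\omega\|$, and afterwards this norm is a product over the blocks. Now use \eqref{eq.inv} on both sides.
\end{proof}

The next lemma removes a change of basis $J$, on which no bound is assumed. Here $J$ stands for $J\otimes I_N$.

\begin{lemma}\label{l.gauge}
Let $\Lambda\ge2$, let $J\in\bbm_d$ be invertible, and let $G\in\bbm_d\otimes\bbm_N$ satisfy $\|G\|\le\Lambda$. Suppose that $\|Jx\|\le\Lambda\|JGx\|$ for all $x$ in a subspace $\mathcal Z$ of codimension at most $s$. Then $G$ has at most $ds$ singular values below $\Lambda^{-C}$, where $C$ depends only on $d$.
\end{lemma}

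\begin{proof}
We may replace $J$ by $(J^*J)^{1/2}$. List its eigenvalues in decreasing order, and cut the list into clusters wherever the ratio of neighbours is at least $2\Lambda^2$. Ratios within a cluster are at most $(2\Lambda^2)^d$. Let $h_l$ be the largest eigenvalue in the $l$-th cluster, and $R_l$ the spectral projection of $J\otimes I_N$ for the first $l$ clusters, with $R_0=0$.

Fix $l$. Consider pairs $(e,v)$, with $e\in\bbc^d\otimes\bbc^N$ and $v$ in the range of $R_{l-1}$, such that $x=e+v$ satisfies $x\in\mathcal Z$ and $R_{l-1}Gx=0$. They form a space of dimension at least $dN-s$. For such a pair,
\[
2\Lambda^2h_l\bigl(\|v\|-\|R_{l-1}e\|\bigr)\le\|Jx\|\le\Lambda h_l\bigl(\|Ge\|+\Lambda\|v\|\bigr)\,.
\]
Hence $\|v\|\le2\|R_{l-1}e\|+\|Ge\|$. In particular $e$ determines $v$, so $e$ ranges over a subspace $\mathcal Z_l$ of codimension at most $s$. Since also $\|Jx\|\ge(2\Lambda^2)^{-d}h_l\|R_lx\|$, we get
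\[
\|R_le\|\le\Lambda^C\bigl(\|R_{l-1}e\|+\|Ge\|\bigr)\,,\qquad e\in\mathcal Z_l\,.
\]
Iterating gives $\|e\|\le\Lambda^C\|Ge\|$ on $\bigcap_l\mathcal Z_l$, which has codimension at most $ds$.
\end{proof}

Let $\A$ be a unital complex algebra with a basis $\gamma_1,\ldots,\gamma_d$, and let $\ell:\A\to\bbm_d$ be its left regular representation in this basis. For $\Psi=\sum_j\gamma_j\otimes\Psi_j$, where the $\Psi_j$ are matrices, put
\[
|\Psi|_\A=\max_j\|\Psi_j\|\,,\qquad\rk\Psi=\max_j\rank\Psi_j\,,\qquad\ell(\Psi)=\sum_j\ell(\gamma_j)\otimes\Psi_j\,.
\]
The following lemma repairs a few small singular values without leaving $\A$, uniformly in $\A$.

\begin{lemma}\label{l.repair}
Suppose that the coordinates of $1$ and of all $\gamma_i\gamma_j$ have modulus at most $C_0$. Let $\Lambda\ge2$ and $\Psi\in\A\otimes\bbm_N$, with $|\Psi|_\A\le\Lambda$. If $\ell(\Psi)$ has at most $s$ singular values below $1/\Lambda$, then there is $M\in\A\otimes\bbm_N$ such that
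\[
\rk M\le ds\,,\qquad|M|_\A\le\Lambda^C\,,\qquad|(\Psi+\zeta M)^{-1}|_\A\le\Lambda^C\quad\text{whenever }|\zeta|=1\,.
\]
Here $C$ depends only on $d$ and $C_0$.
\end{lemma}

\begin{proof}
The unital associative algebra structures on $\bbc^d$ obeying the bound $C_0$ form a compact semialgebraic set $\mathcal S$. For $\kappa\ge2$, call such a structure \emph{$\kappa$-split} if there are representations $\pi_j:\bbc^d\to\bbm_{n_j}$ and an invertible $g\in\bbm_d$ such that:
\begin{enumerate}[(i)]
\item $g\ell(\cdot)g^{-1}$ is block upper triangular, each diagonal block is some $\pi_j$, and each $\pi_j$ occurs;
\item the map $\bigoplus_j\pi_j:\bbc^d\to\bigoplus_j\bbm_{n_j}$ has a linear right inverse $\iota$;
\item $g$, $g^{-1}$ and $\iota$ have Euclidean operator norm at most $\kappa$.
\end{enumerate}
By the theorems of Wedderburn and Jordan--H\"older, every structure is $\kappa$-split for some $\kappa$.

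First suppose that $\A$ is $\kappa$-split, and assume only that $\ell(\Psi)$ has at most $s$ singular values below $1/(2\Lambda)$. Then $g\ell(\Psi)g^{-1}$ has at most $s$ singular values below $\eta=1/(2\Lambda\kappa^2)$. The same is true of each diagonal block $\pi_j(\Psi)$. This is clear in the invertible case, since the inverse of a diagonal block is a submatrix of the inverse, and follows in general by continuity.

Let $M_j$ be the partial isometry that takes right to left singular vectors of $\pi_j(\Psi)$, for the singular values below $\eta$. For $|\zeta|=1$, all singular values of $\pi_j(\Psi)+\zeta M_j$ are at least $\eta$. Put $M=(\iota\otimes\mathrm{id})(\bigoplus_jM_j)$. As $\sum_jn_j^2\le d$, we have $\rk M\le ds$ and $|M|_\A\le C\kappa$. Inverting the triangular matrix gives $\|\ell(\Psi+\zeta M)^{-1}\|\le(\Lambda\kappa)^C$.

Next, there is an integer $C'$ with the following property. If the structure of $\A$ is at distance less than $(\Lambda\kappa)^{-C'}$ from a $\kappa$-split element of $\mathcal S$, then the lemma holds for $\A$ with $(\Lambda\kappa)^C$ in place of $\Lambda^C$. Indeed, keep the coordinates of $\Psi$ fixed. The weakened hypothesis holds in the nearby structure, we construct $M$ there, and a Neumann series transfers the bound on $\ell(\Psi+\zeta M)^{-1}$ back to $\A$. The coordinates of $(\Psi+\zeta M)^{-1}$ are obtained by applying this matrix to those of the unit.

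For fixed $\Lambda$, the open balls of radius $(\Lambda\kappa)^{-C'}$ about the $\kappa$-split structures, $\kappa\ge2$, cover $\mathcal S$. By compactness, those with $\kappa\le\kappa_0$ suffice for some $\kappa_0$. The infimum of such $\kappa_0$ is a finite non-decreasing function of $\Lambda$. It is defined by a first order formula, since there are finitely many block patterns in (i). By Fact \ref{f.tarski}, it is less than $\Lambda^C$, and the lemma follows.
\end{proof}

We come to the main lemma. The idea is that $|f_{Q(z)}(U)|$ is, up to a factor of order $(eN/r)^{Cr}$, the product of a number $\alpha$ which involves neither $z$ nor $U$, and a determinant which does not involve the block $D$.

\begin{lemma}\label{l.main}
Let $D(z),D'(z)$ be systems of size $r\ge1$, and $q^{r+1}(z),\ldots,q^N(z)$ systems of size $1$, all affine in $z\in\bbc$. Suppose that none of $[D(z)]$, $[D'(z)]$, $[q^j(z)]$ vanishes identically. Put $Q=D\oplus\bigoplus_jq^j$ and $Q'=D'\oplus\bigoplus_jq^j$. Then there is a non-random $\kappa\in\mathbb R$ such that
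\[
\int_\bbd\E\,\Bigl|\log\Bigl|\frac{f_{Q'(z)}(U)}{f_{Q(z)}(U)}\Bigr|-\kappa\Bigr|\,dz\le Cr\log\frac{eN}r\,.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: cells.} In the notation of Lemma \ref{l.split}, let $b=K_1$ and $K=K_b$. For $c\subset\{r+1,\ldots,N\}$, put $Q^c=\bigoplus_{j\in c}q^j$. Among the partitions of $\{r+1,\ldots,N\}$ into sets $c$ of at most $b$ elements, fix one that maximizes $\prod_c\max_{z\in\bbd}[Q^c(z)]$. Call its members \emph{cells}. Multiplying $q^j$ by a positive number multiplies $f_Q$, $f_{Q'}$ and all these products by the same factor. So we may assume that $\max_\bbd[Q^c(z)]=1$ for every cell.

For a list $B$ of cells, let $Q^B$ be the direct sum of the corresponding systems, and $|B|$ the length of the list. No repartition of a union of cells increases the product. Hence Lemma \ref{l.split} gives
\begin{equation}\label{eq.distinct}
[Q^B(z)]\le C^{|B|}\qquad\text{for }z\in\bbd\text{ and lists $B$ of distinct cells.}
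\end{equation}

Let $\alpha>0$ be the maximum of $[D(z)\oplus Q^B(z)]$ over $z\in\bbd$ and lists $B$ of at most $Kr$ distinct cells. Fix a maximizing list $B_*$, and put $\alpha(z)=[D(z)\oplus Q^{B_*}(z)]$. Define $\alpha'$, $B_*'$ and $\alpha'(z)$ in the same way from $D'$. We take $\kappa=\log(\alpha'/\alpha)$.

Put $\Lambda_0=(2N/r)^{2mb}$, and call a cell \emph{bad} at $z$ if $[Q^c(z)]<1/\Lambda_0$. Define
\[
\beta(z)=\log\frac\alpha{\alpha(z)}+\log\frac{\alpha'}{\alpha'(z)}+\sum_{c\text{ bad at }z}\log\frac1{[Q^c(z)]}\,.
\]
We claim that
\begin{equation}\label{eq.beta}
\int_\bbd\beta(z)\,dz\le Cr\,.
\end{equation}
Freezing a maximizing tuple shows that $\alpha(z)\ge|\phi(z)|$ for a polynomial $\phi$ of degree at most $Cr$ with $\max_\bbd|\phi|=\alpha$. By Fact \ref{f.poly} and Jensen's inequality, the first term of $\beta$ has integral at most $Cr$, and so does the second. In the same way, $\int_\bbd[Q^c(z)]^{-1/(mb)}dz\le C$ for each cell. Since $\log y\le C(r/N)y^{1/(mb)}$ for $y\ge\Lambda_0$, \eqref{eq.beta} follows.

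From now on, fix $z\in\bbd$ with $\beta=\beta(z)<\infty$, and omit it from the systems. Then $f_Q$ and $f_{Q'}$ are non-zero polynomials. Let $s$ be $r$ plus the number of bad cells, so that $s\log\Lambda_0\le r\log\Lambda_0+\beta$. By \eqref{eq.beta} and symmetry, it suffices to prove that
\begin{equation}\label{eq.goal}
\E\Bigl(\log\Bigl|\frac{f_{Q'}(U)}{f_Q(U)}\Bigr|-\kappa\Bigr)^+\le Cs\log\Lambda_0+\beta\,.
\end{equation}

\emph{Step 2: a reserve.} Set aside the bad cells and those in $B_*$ or $B_*'$. From the others, remove cells in $C_*s$ rounds, where the integer $C_*\ge K$ will be fixed in Step 5. In each round, for each size $b'\le b$, choose a dominant basis among the vectors $\omega_{Q^c}$ of the remaining cells of size $b'$, and remove the corresponding cells. A round removes at most $C$ cells. Call the removed cells the \emph{reserve}, and let $T$ be the set of cells left at the end. No constant in Steps 2--4 depends on $C_*$. If $T$ is empty, the argument below is to be read with $\A=\bbc$ and with empty determinants equal to $1$.

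Call a list \emph{admissible} if only cells of $T$ are repeated in it. Let $B$ be admissible with $|B|\le C_*s$. Let $D_0$ be any system, and $X$ any tuple of scalar matrices of the size of $D_0\oplus Q^B$. Then the entries of $B$ that lie in $T$ can be replaced by reserve cells of the same sizes, in such a way that the new list $B'$ has distinct entries and
\begin{equation}\label{eq.replace}
|f_{D_0\oplus Q^B}(X)|\le C^{|B|}|f_{D_0\oplus Q^{B'}}(X)|\,.
\end{equation}
To see this, assign to these entries different rounds, in which no entry of $B$ was removed. Expand each $\omega_{Q^c}$ in the basis of its round, use multilinearity, and keep the largest term.

Now apply Lemma \ref{l.split}, and then \eqref{eq.replace} to each factor, which involves at most $Kr$ cells. By \eqref{eq.distinct} and the definition of $\alpha'$, admissible lists $B$ of every length satisfy
\begin{equation}\label{eq.all}
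[Q^B]\le C^{|B|}\,,\qquad[D'\oplus Q^B]\le C^{r+|B|}\alpha'\,.
\end{equation}

\emph{Step 3: an algebra.} For $c\in T$, choose a unitary tuple $W^c$ that attains $[Q^c]$, and put
\[
F_c=\sum_iW_i^cQ_i^c\,,\qquad\Pi_i^c=Q_i^cF_c^{-1}\,.
\]
Thus $|\det F_c|\ge1/\Lambda_0$. Let $W_i$, $F$ and $\Pi_i$ be the direct sums over $c\in T$. Then
\begin{equation}\label{eq.unit}
\sum_iW_i\Pi_i=I\,.
\end{equation}
A \emph{letter} is a matrix $w^*\Pi_i^cv\in\bbm_m$, where $c\in T$, $1\le i\le k$, and $v,w$ are standard basis vectors.

Consider letters $\xi_t=w_t^*\Pi_{i_t}^{c_t}v_t$, $1\le t\le l$, where $l\le L$. Form the system $Q^{c_1}\oplus\cdots\oplus Q^{c_l}$, and regard $v_t,w_t$ as vectors in the $t$-th summand. Start from the tuple $\bigoplus_tW^{c_t}$, and add $\zeta v_{t-1}w_t^*$ to its $i_t$-th component for each $t$, where $v_0=v_l$ and $|\zeta|=1$. By Fact \ref{f.cycle}, the determinant of the system at the resulting tuple is
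\[
\det\bigl(I_m-(-\zeta)^l\xi_1\cdots\xi_l\bigr)\prod_t\det F_{c_t}\,.
\]
So \eqref{eq.hom} and \eqref{eq.all} give $|\Tr(\xi_1\cdots\xi_l)|\le C\Lambda_0^l$.

Therefore Fact \ref{f.procesi} applies to the set $\Gamma$ of letters divided by $C\Lambda_0$. Let $\A\subset\bbm_m$ be the unital algebra generated by $\Gamma$, and $\gamma_1,\ldots,\gamma_d$ a dominant basis among the words in $\Gamma$ of length less than $L$. Then $d\le m^2$, and the coordinates of $1$ and of all $\gamma_i\gamma_j$ are bounded by $C$. In particular, $|\cdot|_\A$ is submultiplicative up to a factor $C$. As $\Pi_i$ is block diagonal with blocks of size at most $b$, we have $|\Pi_i|_\A\le C\Lambda_0$.

Perturbations with coefficients in $\A$ can be traded for extra cells, in the following sense. Let $D_0$ be any system of size $n$, let $X\in\bbm_n^k$, and let $Y\in(\A\otimes\bbm_n)^k$ satisfy $\rk Y\le s'$. Then there are a list $B$ of at most $Cs'$ cells of $T$, and a tuple $\tilde X$ of scalar matrices, such that
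\begin{equation}\label{eq.trade}
\begin{gathered}
|f_{D_0}(X+Y)|\le\Lambda_0^{|B|}\,|f_{D_0\oplus Q^B}(\tilde X)|\,,\\
\rank(\tilde X-X\oplus0)\le Cs'\,,\qquad\|\tilde X-X\oplus0\|\le C(1+|Y|_\A)\,.
\end{gathered}
\end{equation}
To prove this, take singular value decompositions of the coordinates of $Y_i$. They express $Y_i$ as a sum of at most $ds'$ terms
\[
(-1)^l\xi_1\cdots\xi_l\otimes vw^*\,,\qquad0\le l<L\,,\quad\|v\|\le|Y|_\A\,,\quad\|w\|=1\,,
\]
where the $\xi_t=w_t^*\Pi_{i_t}^{c_t}v_t$ are letters. A term with $l=0$ is added to $X_i$ directly. For each other term, append new summands $Q^{c_1},\ldots,Q^{c_l}$ to the system, and $W^{c_1},\ldots,W^{c_l}$ to the tuple. Then add $v_{t-1}w_t^*$ to the $i_t$-th component for each $t$, this time with $v_0=v$, and add $v_lw^*$ to the $i$-th component.

In the resulting determinant, multiply the new block columns on the right by the $F_{c_t}^{-1}$. The block belonging to the new summands becomes upper triangular with identity diagonal, and its Schur complement is $\sum_i(X_i+Y_i)D_{0,i}$. This gives the first inequality in \eqref{eq.trade}. The rank bound is clear. For a fixed coordinate of a fixed $Y_i$, and a fixed position in the word, the added rank one matrices have orthogonal ranges, and so do their adjoints. This gives the norm bound.

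\emph{Step 4: making the large block well invertible.} Split $U_i$ into blocks $U_i^{00}$, $U_i^{01}$, $U_i^{10}$, $U_i^{11}$, where the index $1$ refers to the coordinates in the cells of $T$. Put
\[
\Psi=\sum_iU_i^{11}\Pi_i\,,\qquad g(U)=f_{Q^T}(U^{11})=\det\Psi\det F\,.
\]
Then $|\Psi|_\A\le C\Lambda_0$. The polynomial $g$ has level $m$, and it is non-zero by \eqref{eq.unit}. By Lemma \ref{l.max}, $\Psi$ is almost surely invertible, and the random variable
\[
\Lambda=\Lambda_0\bigl(g_{Ls}^*(U)/|g(U)|\bigr)^{1/s}\ge\Lambda_0
\]
satisfies
\begin{equation}\label{eq.Lambda}
\E\log\Lambda\le C\log\Lambda_0\,.
\end{equation}
Fix $U$ with $\Psi$ invertible. We shall find $M$, with coefficients in $\A$, such that
\begin{equation}\label{eq.M}
\rk M\le Cs\,,\qquad|M|_\A\le\Lambda^C\,,\qquad|(\Psi+\zeta M)^{-1}|_\A\le\Lambda^C\quad\text{for }|\zeta|=1\,.
\end{equation}

The matrices $G_i=\Pi_i\Psi^{-1}$ have coefficients in $\A$, by the Cayley--Hamilton theorem. Let $\mathcal V_1=\mathcal W_1$ be the space on which the $U_i^{11}$ act. At stage $t=1,2,\ldots$, put
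\[
\Sigma_t=\{w^*G_iv:1\le i\le k,\ v\in\mathcal V_t,\ w\in\mathcal W_t,\ \|v\|\le1,\ \|w\|\le1\}\,.
\]
Choose a dominant basis of $\Sigma_t$, and a triple $(i,v,w)$ representing each of its at most $m^2$ elements. Let $\mathcal V_{t+1}$ consist of the $v'\in\mathcal V_t$, and $\mathcal W_{t+1}$ of the $w'\in\mathcal W_t$, such that
\[
v^*v'=0\,,\quad w^*G_jv'=0\,,\qquad\text{respectively}\qquad w^*w'=0\,,\quad w'^*G_jv=0\,,
\]
for all $j$ and all the chosen triples. After $Ls$ stages, we have spaces $\mathcal V$ and $\mathcal W$ of codimension at most $Cs$, and a set $\Sigma=\Sigma_{Ls+1}$ contained in all the earlier $\Sigma_t$.

Let $\Theta$ be the modulus of the trace of a word $\sigma_1\cdots\sigma_l$ in $\Sigma$, where $1\le l\le L$, and suppose that $\Theta>0$. Divide the stages into $s$ groups of $L$. In each group, expand $\sigma_t$ in the basis of the $t$-th stage of the group. This yields chosen triples $(i_t,v_t,w_t)$ from different stages, with
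\[
\Bigl|\Tr\prod_{t=1}^lw_t^*G_{i_t}v_t\Bigr|\ge m^{-2L}\Theta\,.
\]
Add $\zeta v_{t-1}w_t^*$ to $U_{i_t}^{11}$ for each $t$, with $v_0=v_l$ and with $\zeta$ as in the last sentence of Fact \ref{f.cycle}. Do this for all $s$ groups. By orthogonality, the total perturbation $E$ has norm at most $1$, and its rank is at most $Ls$. It multiplies $g(U)$ by $\det(I+\sum_iE_iG_i)$. This determinant factors over the groups, because $w^*G_jv=0$ when $v$ and $w$ come from different stages. Therefore $(m^{-2L}\Theta)^s\le g_{Ls}^*(U)/|g(U)|$, and so $\Theta\le C\Lambda$.

Apply Fact \ref{f.procesi} to $\Sigma/(C\Lambda)$. Restrict the resulting norm to $\A$, and replace it by a Euclidean norm at the cost of a factor depending only on $d$. We obtain an invertible $J\in\bbm_d$ with $\|J\ell(\sigma)J^{-1}\|\le C\Lambda$ for all $\sigma\in\Sigma$. Let $\hat G_i$ be $G_i$ multiplied on the left and on the right by the orthogonal projections onto $\mathcal W$ and $\mathcal V$, respectively. Then $\rk(G_i-\hat G_i)\le Cs$. Estimating each of the $d^2$ blocks separately gives $\|J\ell(\hat G_i)J^{-1}\|\le C\Lambda$.

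By \eqref{eq.unit}, $\Psi^{-1}=\sum_iW_iG_i$. Hence $x=\sum_iW_i\ell(\hat G_i)\ell(\Psi)x$ on a subspace of codimension at most $Cs$, and there
\[
\|Jx\|\le C\Lambda\|J\ell(\Psi)x\|\,.
\]
By Lemma \ref{l.gauge}, $\ell(\Psi)$ has at most $Cs$ singular values below $\Lambda^{-C}$. Lemma \ref{l.repair} now gives \eqref{eq.M}.

\emph{Step 5: the comparison.} For $|\zeta|=1$, \eqref{eq.unit} gives
\[
Z(\zeta):=\det(\Psi+\zeta M)\det F=f_{Q^T}\bigl((U_i^{11}+\zeta MW_i)_{i\le k}\bigr)\,.
\]
Apply \eqref{eq.trade} to the right side. The list $B$ so obtained has length at most $C''s$, for an integer $C''$ that depends only on $m$ and $k$. We now fix $C_*=\max(K,C'')$. The number $n$ of coordinates outside the cells of $T$ is then at most $Cs$. By \eqref{eq.replace}, there is a list $B'$ of distinct reserve cells with
\[
|Z(\zeta)|\le\Lambda^{Cs}|f_{Q^T\oplus Q^{B'}}(\tilde X)|\,.
\]
Extend $\tilde X$ to a block diagonal tuple $\hat X$ for the whole system $Q$, by placing a maximizing unitary tuple on $D\oplus Q^{B_*}$ and on each cell not yet used. The added blocks contribute a factor of modulus at least $\alpha e^{-\beta}\Lambda_0^{-n}$. The tuple $\hat X-U$ has rank at most $Cs$ and norm at most $\Lambda^C$. So \eqref{eq.extra} gives
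\begin{equation}\label{eq.lower}
\alpha\,|Z(\zeta)|\le e^\beta\Lambda^{Cs}\,(f_Q)_{Cs}^*(U)\qquad\text{for all }|\zeta|=1\,.
\end{equation}

For the other direction, write $Q'=D^+\oplus Q^T$, where $D^+$ is the direct sum of $D'$ and the cells outside $T$. The polynomial
\[
\Phi(\zeta)=\det\begin{pmatrix}\sum_iU_i^{00}D_i^+&\sum_iU_i^{01}\Pi_i\\[2pt]\sum_iU_i^{10}D_i^+&\Psi+\zeta M\end{pmatrix}\det F
\]
satisfies $\Phi(0)=f_{Q'}(U)$. Choose $\zeta$ with $|\zeta|=1$ and $|\Phi(\zeta)|\ge|\Phi(0)|$. Taking the Schur complement, $\Phi(\zeta)=Z(\zeta)f_{D^+}(Y)$, where
\[
Y_i=U_i^{00}-\Bigl(\sum_jU_j^{01}\Pi_j\Bigr)(\Psi+\zeta M)^{-1}U_i^{10}\in\A\otimes\bbm_n\,.
\]
By \eqref{eq.M}, $|Y|_\A\le\Lambda^C$. Apply \eqref{eq.trade} with $X=0$ and $s'=n$, and then \eqref{eq.hom} and \eqref{eq.all}. The result is $|f_{D^+}(Y)|\le\Lambda^{Cs}\alpha'$, and hence
\[
|f_{Q'}(U)|\le\Lambda^{Cs}\alpha'\,|Z(\zeta)|\,.
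\]
Together with \eqref{eq.lower}, this shows that almost surely
\[
\log\Bigl|\frac{f_{Q'}(U)}{f_Q(U)}\Bigr|-\kappa\le Cs\log\Lambda+\beta+\log\frac{(f_Q)_{Cs}^*(U)}{|f_Q(U)|}\,.
\]
The right side is non-negative and does not involve the choices made for a given $U$. Taking expectations, with \eqref{eq.Lambda} and Lemma \ref{l.max}, gives \eqref{eq.goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.rank}]
Replacing $p$ by $(p-z_0)/R$, we may assume that $\varphi$ vanishes outside $\bbd$ and $|\Delta\varphi|\le1$.

The matrix $E_i=A_i'-A_i$ commutes with $A_i$, and hence with $A_i^*$, which is a polynomial in $A_i$. So the sum of the ranges of $E_i$ and $E_i^*$ reduces $A_i$. Absorbing a fixed unitary into $U_i$, we may assume that $A_i$ is diagonal and that $E_i$ is supported on the first $r'=\min(2r,N)$ rows and columns.

With the notation of Fact \ref{f.lin}, put $S_i=B_i\otimes A_i+B_i'\otimes A_i^*$, and add $(B_0-zB_0')\otimes I$ to $S_1$. Then $\det(P-z)=\det\sum_iU_iS_iU_i^*$. Let $m=kn$, and define a system $Q(z)$ by
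\[
\sum_iX_iQ_i(z)=\begin{pmatrix}X_1S_1&X_2S_2&\cdots&X_kS_k\\-X_1&X_2&&\\\vdots&&\ddots&\\-X_1&&&X_k\end{pmatrix}.
\]
At $X=U$, multiply the $i$-th block column on the right by $U_i^*$, and add the other block columns to the first. This shows that $|f_{Q(z)}(U)|=|\det(P-z)|$. Define $Q'(z)$ from the $A_i'$ in the same way.

These two systems have the form required in Lemma \ref{l.main}, with $r'$ in place of $r$. The same computation applies to each direct summand, so its determinant at a unitary tuple has the modulus of a characteristic polynomial, and does not vanish identically. Since $\int\Delta\varphi\,dz=0$,
\[
\int\varphi\,d\,\esd(P')-\int\varphi\,d\,\esd(P)=\frac1{2\pi N}\int_\bbd\Delta\varphi(z)\Bigl(\log\Bigl|\frac{\det(P'-z)}{\det(P-z)}\Bigr|-\kappa\Bigr)dz
\]
for every $\kappa$. Lemma \ref{l.main} now gives \eqref{eq.rank}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.sharp}]
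Let $A_1=A_1'=S$ be the cyclic permutation matrix, let $A_2=I$, and let $A_2'$ be an orthogonal projection of rank $N-r$. After conjugation by $U_1^*$, we have $P=S$ and $P'=S(I-VV^*)$, where $V$ is a uniformly distributed $N\times r$ isometry. Hence
\[
\frac{\det(P'-z)}{\det(P-z)}=\det(V^*B_zV)\,,\qquad B_z=I-(I-zS^*)^{-1}\,.
\]
If $|z|\ge3$, then $\|I-B_z\|\le1/2$, so the modulus of this ratio is at least $2^{-r}$. If $|z|\le1/2$, then $\|B_z\|\le1$ and $|\Tr B_z|\le N/(2^N-1)\le1$. Thus every entry of $V^*B_zV$ has mean square modulus at most $2/N$. The inequality of the means and Jensen's inequality give
\[
\E\log|\det(V^*B_zV)|\le\frac r2\log\frac{2r}N\,.
\]
Let $\rho_1$ and $\rho_2$ be fixed smooth radial probability densities, supported in $\{|z|\le1/2\}$ and $\{3\le|z|\le4\}$. The function $\varphi=(\rho_2-\rho_1)*\log|\cdot|$ is smooth and vanishes for $|z|\ge4$, so a fixed multiple of it lies in $\T$. By the two estimates,
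\[
\int\varphi\,d\,\eesd(P')-\int\varphi\,d\,\eesd(P)\ge\frac r{2N}\log\frac N{8r}\,,
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.limit}]
Replacing each $Y_{i,N}$ by $U_iY_{i,N}U_i^*$, with $U$ independent of the $Y_{i,N}$, does not change the law of the eigenvalues of the polynomial. To see this, conjugate all the matrices by $U_j^*$, where $j$ is the exceptional index, if there is one. Pass to a subsequence along which \eqref{eq.assume} holds almost surely, and condition on the $Y_{i,N}$. It is thus enough to treat the matrices $P_N$ of Fact \ref{f.free}. What follows is valid along any subsequence of dimensions.

\emph{Step 1: the uniformly integrable case.} Suppose that $\log^+|x|$ is uniformly integrable with respect to the measures $\esd(A_{i,N})$. Then \eqref{eq.log} holds, and we show that the limit is the Brown measure of $p(a)$.

Setting the $j$ eigenvalues of largest modulus of each $A_{i,N}$ to zero changes $P_N$ by a matrix of rank at most $kj\deg p$. Hence $\log^+x$ is also uniformly integrable with respect to $\esd(|P_N|)$, uniformly in $N$ and $U$. Let $s_1\ge\cdots\ge s_N$ be the singular values of $P_N-z$, and for $0<\eta\le1$ put
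\[
u_N(z)=\frac1N\sum_j\log s_j\,,\qquad u_{N,\eta}(z)=\frac1N\sum_j\log\max(s_j,\eta)\,.
\]
Fix a smooth radial probability density $\rho$ with compact support. On that support, $u_N$ is bounded above by a constant. Its negative part is bounded in $L^2(\rho\,dz)$, because $u_N$ is an average of functions $\log|z-\lambda|$. By Fact \ref{f.free}, $u_{N,\eta}(z)$ converges in probability to a limit, which decreases to $u(z)=\tau(\log|p(a)-z|)$ as $\eta\downarrow0$. As $u_N\le u_{N,\eta}$, it follows that
\begin{equation}\label{eq.usc}
\int\E(u_N-u)^+\rho\,dz\to0\,.
\end{equation}

For a lower bound, fix $0<\varepsilon<1$, and let $E$ be the projection onto the first $r=\lceil\varepsilon N\rceil$ coordinates. Let $V,V'$ be further independent Haar unitaries. Put $P_N'=P_N+VEV'$ and $u_N'(z)=N^{-1}\log|\det(P_N'-z)|$. Given $P_N$, the polynomial $(X,X')\mapsto\det(P_N-z+XEX')$ has level $1$. Replace the first $r$ columns of $V$ and of $V'^*$ by the left and right singular vectors of $P_N-z$ for its $r$ smallest singular values. This perturbation has rank at most $r$ and norm at most $2$. So \eqref{eq.extra} and Lemma \ref{l.max} give, for almost every $z$,
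\[
\E\bigl(u_N'(z)\bigm|P_N\bigr)\ge w_N(z)-CH(r/N)\,,
\]
where
\[
w_N(z)=\frac1N\sum_{j\le N-r}\log s_j+\frac1N\sum_{j>N-r}\log(1+s_j)\,.
\]
Always $w_N\ge u_N$. Moreover, $w_N\ge u_{N,\eta}$ if at most $r$ of the $s_j$ are below $\eta$. If $u(z)>-\infty$, then the law of $|p(a)-z|$ has no atom at $0$, so for small $\eta$ this event has probability tending to $1$. By uniform integrability,
\begin{equation}\label{eq.reg}
\liminf_{N\to\infty}\int\E u_N'\,\rho\,dz\ge\int u\rho\,dz-CH(\varepsilon)\,.
\end{equation}

We now remove the perturbation. The function $\psi=\rho*\log|\cdot|$ is smooth and equals $\log|\lambda|$ for large $|\lambda|$. Also $\int u_N\rho\,dz=\int\psi\,d\,\esd(P_N)$, and similarly for $P_N'$. For large $t$, write $\psi=\psi_1+\psi_2$, where $\psi_1$ is smooth and constant near infinity, and $0\le\psi_2(\lambda)\le\log^+(|\lambda|/t)$. By Weyl's inequality between eigenvalues and singular values,
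\[
\int\psi_2\,d\,\esd(P_N')\le\int\log^+\frac{1+x}t\ \esd(|P_N|)(dx)\le\varepsilon_t\,,
\]
where $\varepsilon_t$ depends on none of $N$, $\varepsilon$ and the unitaries, and tends to $0$ as $t\to\infty$.

The matrix $V'V$ is independent of $V$. Condition on it, and apply Theorem \ref{t.rank} to $p+x_{k+1}$, with $U_{k+1}=V$, $A_{k+1}=0$ and $A_{k+1}'=EV'V$. Up to an additive constant, $\psi_1$ is a multiple of an element of $\T$. Therefore
\[
\int\E u_N\,\rho\,dz\ge\int\psi_1\,d\,\eesd(P_N)\ge\int\E u_N'\,\rho\,dz-\varepsilon_t-C(t)H(r/N)\,,
\]
with $C(t)$ independent of $N$ and $\varepsilon$. Use \eqref{eq.reg}, and let $N\to\infty$, $\varepsilon\to0$ and $t\to\infty$, in this order. This gives $\liminf\int\E u_N\,\rho\,dz\ge\int u\rho\,dz$. With \eqref{eq.usc}, we conclude that $\int\E|u_N-u|\rho\,dz\to0$ for every $\rho$. Taking Laplacians shows that $\esd(P_N)$ converges weakly in probability to the Brown measure of $p(a)$.

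\emph{Step 2: the general case.} Let $t$ range over the positive numbers for which no $\mu_i$ charges the circle of radius $t$ about $0$. Put $\delta_t=\max_i\mu_i(\{|x|>t\})$. Replace by $0$ the eigenvalues of each $A_{i,N}$ of modulus above $t$. By Step 1, the $\esd$ of the polynomial in the truncated matrices converges to a compactly supported probability measure $\nu_t$, which depends only on $p$, $\mu$ and $t$. By Theorem \ref{t.rank},
\begin{equation}\label{eq.trunc}
\limsup_{N\to\infty}\E\,\Bigl|\int\varphi\,d\,\esd(P_N)-\int\varphi\,d\nu_t\Bigr|\le CH(\delta_t)\,,\qquad\varphi\in\T\,,
\end{equation}
where $C$ depends only on $k$ and $\deg p$, and in particular not on $t$. Hence $d(\nu_t,\nu_{t'})\le CH(\delta_t)+CH(\delta_{t'})$. So, as $t\to\infty$, $\nu_t$ converges vaguely to a measure $\Lp(\mu)$, and $d(\nu_t,\Lp(\mu))\le CH(\delta_t)$.

Let $\varphi_0$ be a smooth compactly supported function with values in $[0,1]$, equal to $1$ near $0$. All the functions $\varphi_0(\cdot/R)$ lie in one fixed multiple of $\T$. Letting $R\to\infty$ shows that $\Lp(\mu)$ has mass at least $1-CH(\delta_t)$ for every $t$. It is therefore a probability measure. Letting $t\to\infty$ in \eqref{eq.trunc} completes the proof.
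\end{proof}

\begin{proof}[Proof of Theorem \ref{t.brown}]
Let $A_{i,N}$ be diagonal, with the first $N$ terms of an i.i.d.\ sequence of law $\mu_i$ on the diagonal. For almost every realization, $\esd(A_{i,N})\to\mu_i$ weakly. Under \eqref{eq.log}, the strong law of large numbers also gives the uniform integrability needed in Step 1 of the preceding proof. This proves (a).

For (c), construct $A_{i,N}'$ from $\mu_i'$ in the same way, coupling the two sequences so that corresponding terms differ with probability at most $\delta$. Almost surely, $\limsup N^{-1}\rank(A_{i,N}-A_{i,N}')\le\delta$. Apply Theorem \ref{t.rank}, and let $N\to\infty$ using Theorem \ref{t.limit}.

For (b), fix a metric for weak convergence, and let $\mu^{(n)}\to\mu$. By Theorem \ref{t.limit}, we can choose increasing dimensions $N_n$ and deterministic diagonal matrices $A_{i,N_n}$ such that $\esd(A_{i,N_n})$ is within $1/n$ of $\mu_i^{(n)}$, and $\eesd(P_{N_n})$ is within $1/n$ of $\Lp(\mu^{(n)})$. Then $\esd(A_{i,N_n})\to\mu_i$. The same theorem, along these dimensions, gives $\eesd(P_{N_n})\to\Lp(\mu)$. Hence $\Lp(\mu^{(n)})\to\Lp(\mu)$. Uniqueness follows because compactly supported laws are dense.
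\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson et~al.(2010)]{agz:2010}
G.~W. Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem[Bai and Silverstein(2010)]{bai:silverstein:2010}
Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem[Belinschi et~al.(2018)]{bss:2018}
S.~T. Belinschi, P.~\'Sniady and R.~Speicher. Eigenvalues of non-Hermitian random matrices and Brown measure of non-normal operators: Hermitian reduction and linearization method. \emph{Linear Algebra Appl.}, 537:48--83, 2018.

\bibitem[Bercovici and Voiculescu(1993)]{bercovici:voiculescu:1993}
H.~Bercovici and D.~Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.}, 42:733--773, 1993.

\bibitem[Bochnak et~al.(1998)]{bcr:1998}
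J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Brown(1986)]{brown:1986}
L.~G. Brown. Lidskii's theorem in the type II case. In \emph{Geometric Methods in Operator Algebras (Kyoto, 1983)}, pages 1--35. Longman, 1986.

\bibitem[Chakrabarty et~al.(2018)]{cch:2018}
A.~Chakrabarty, S.~Chakraborty and R.~S. Hazra. A note on the folklore of free independence. arXiv preprint, February 2018.

\bibitem[Collins et~al.(2026)]{ckmyz:2026}
B.~Collins, Y.~Kitagawa, A.~Miyagawa, W.~Yuan and P.~Zhong. Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785, 2026.

\bibitem[Cook et~al.(2022)]{cgh:2022}
N.~A. Cook, A.~Guionnet and J.~Husson. Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 58:2284--2320, 2022.

\bibitem[Cox et~al.(2015)]{clo:2015}
D.~A. Cox, J.~Little and D.~O'Shea. \emph{Ideals, Varieties, and Algorithms}. Springer, fourth edition, 2015.

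\bibitem[Derksen and Weyman(2000)]{derksen:weyman:2000}
H.~Derksen and J.~Weyman. Semi-invariants of quivers and saturation for Littlewood--Richardson coefficients. \emph{J. Amer. Math. Soc.}, 13:467--479, 2000.

\bibitem[Guionnet et~al.(2011)]{gkz:2011}
A.~Guionnet, M.~Krishnapur and O.~Zeitouni. The single ring theorem. \emph{Ann. of Math.}, 174:1189--1217, 2011.

\bibitem[Haagerup and Schultz(2007)]{haagerup:schultz:2007}
U.~Haagerup and H.~Schultz. Brown measures of unbounded operators affiliated with a finite von Neumann algebra. \emph{Math. Scand.}, 100:209--263, 2007.

\bibitem[Han(2026a)]{han:2026a}
Y.~Han. Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664, 2026.

\bibitem[Han(2026b)]{han:2026b}
Y.~Han. Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints. arXiv:2611.20657, 2026.

\bibitem[Ho and Zhong(2022)]{ho:zhong:2022}
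C.-W. Ho and P.~Zhong. Deformed single ring theorems. arXiv:2210.11147, 2022.

\bibitem[Howe(1995)]{howe:1995}
R.~Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. In \emph{The Schur Lectures (1992)}, Israel Math. Conf. Proc. 8, pages 1--182, 1995.

\bibitem[Procesi(1976)]{procesi:1976}
C.~Procesi. The invariant theory of $n\times n$ matrices. \emph{Adv. Math.}, 19:306--381, 1976.

\bibitem[Rudelson and Vershynin(2014)]{rv:2014}
M.~Rudelson and R.~Vershynin. Invertibility of random matrices: unitary and orthogonal perturbations. \emph{J. Amer. Math. Soc.}, 27:293--338, 2014.

\bibitem[\'Sniady(2002)]{sniady:2002}
P.~\'Sniady. Random regularization of Brown spectral measure. \emph{J. Funct. Anal.}, 193:291--313, 2002.

\bibitem[Tao and Vu(2010)]{tao:vu:2010}
T.~Tao and V.~Vu. Random matrices: universality of ESDs and the circular law. With an appendix by M.~Krishnapur. \emph{Ann. Probab.}, 38:2023--2065, 2010.

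\bibitem[Voiculescu(1991)]{voiculescu:1991}
D.~Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.}, 104:201--220, 1991.

\end{thebibliography}

\end{document}
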